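\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Order-sharp convergence bounds for the modified generalized shift-splitting iteration method with cyclic parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Wang, Xu and Cui proved that, for nonsingular saddle point problems with a positive definite (1,1) block, the modified generalized shift-splitting (MGSSP) iteration method converges for every fixed pair of parameters $\alpha\ge0$, $\beta>0$. We determine how far this result extends when $q\geq2$ positive pairs $(\alpha_k,\beta_k)$ are used cyclically. Let $\kappa$ be the largest of the ratios $\alpha_k/\beta_k$ divided by the smallest, and let $H$ and $S$ be the symmetric and skew-symmetric parts of the (1,1) block. We prove that the threshold $K(q,\sigma)$ for $\kappa$, below which all cycles converge on all problems with $\rho(H^{-1}S)\le\sigma$, satisfies
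\[
\ln K(q,\sigma)\asymp\frac{1}{\sqrt{q(q+\sigma)}}
\]
with absolute constants in both directions. If no bound $\sigma$ is imposed, every cycle with $\kappa>1$ diverges on some real problem of order six. For symmetric (1,1) blocks and $q=2$ we give a necessary and sufficient condition for convergence on all problems, which yields $K(2,0)=(3+\sqrt{10})^4\approx1442$.
\end{abstract}

\section{Introduction}

Linearized incompressible flow and many constrained problems lead to saddle point systems
\begin{equation}\label{sp}
\cA u=\begin{pmatrix}A&B\\-B^{T}&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\-g\end{pmatrix}\equiv\mathbf f;
\end{equation}
see the survey \cite{BGL}. Here $A\in\mathbb R^{m\times m}$ is positive definite but need not be symmetric, and $B\in\mathbb R^{m\times n}$ has full column rank unless we say otherwise. With $H=\frac12(A+A^T)$ and $S=\frac12(A-A^T)$, the nonsymmetry of $A$ is measured by
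\[
\sigma(A)=\|H^{-1/2}SH^{-1/2}\|=\rho(H^{-1}S).
\]
In flow problems this number plays the role of the Reynolds number.

The shift-splitting of Bai, Yin and Su \cite{BYS} was applied to \eqref{sp} by Cao, Du and Niu \cite{CDN}. Chen and Ma \cite{CM} and Cao, Li and Yao \cite{CLY} gave the two diagonal blocks different shifts, which defines the generalized shift-splitting (GSS) method. Huang and Su \cite{HS} kept a single shift and changed the weight of $\cA$, for symmetric $A$. Huang, Wang, Xu and Cui \cite{HWXC} extended that method in two directions at once, to two parameters and to nonsymmetric $A$. Their modified generalized shift-splitting (MGSSP) is
\[
\cA=\begin{pmatrix}\alpha I+2A&2B\\-2B^{T}&\beta I\end{pmatrix}-\begin{pmatrix}\alpha I+A&B\\-B^{T}&\beta I\end{pmatrix}.
\]
They proved that the resulting iteration converges for all $\alpha\ge0$ and $\beta>0$, and that it is semi-convergent if $B$ is rank deficient \cite[Theorems 3.1 and 4.1]{HWXC}. The choice of the parameters was left open. Fixed-parameter results for more general weights and block structures can be found in \cite{AK}.

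When every fixed choice converges and the best one is unknown, a classical remedy is to run through several choices cyclically. This is standard for alternating direction methods, where it is known to need care if the matrices do not commute \cite{BVY,Pearcy}. For the MGSSP method, the closest results that we know come from optimization. An MGSSP step is a relaxed proximal point step, as in Rockafellar's proximal method of multipliers \cite{Rock}, in the metric $\diag(\alpha I,\beta I)$. Cycles in which $\alpha/\beta$ is constant are therefore covered by the theory of Eckstein and Bertsekas \cite{EB}. The variable metric theorems of Parente, Lotito and Solodov \cite{PLS} and of Combettes and V\~u \cite{CV} allow summable changes of the metric; see \cite{LRS,SO} for recent work in this direction. Summability fails for every cycle in which $\alpha/\beta$ is not constant. Continuity of the spectral radius does allow small periodic changes, but only by an amount that depends on the individual problem.

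In this paper we find the amount that is allowed uniformly. For a cycle of positive pairs $(\alpha_k,\beta_k)$, $0\le k<q$, define its \emph{spread} by
\[
\kappa=\frac{\max_k\alpha_k/\beta_k}{\min_k\alpha_k/\beta_k}.
\]
Let $K(q,\sigma)$ be the supremum of all $\kappa_0\ge1$ such that every cycle of length $q$ and spread at most $\kappa_0$ converges on every problem \eqref{sp}, of any size, with $\sigma(A)\le\sigma$. Our main result is that, for an absolute constant $C$,
\begin{equation}\label{main}
\frac{1}{51\sqrt{q(q+\sigma)}}\le\ln K(q,\sigma)\le\frac{C}{\sqrt{q(q+\sigma)}}\qquad(q\ge2,\ \sigma\ge0).
\end{equation}
The guarantee on the left involves neither $B$, nor the conditioning of $H$, nor the magnitudes of the parameters. Two extreme cases are settled exactly. A cycle converges on all nonsymmetric problems if and only if $\kappa=1$. A cycle of length two converges on all problems with symmetric $A$ if and only if
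\begin{equation}\label{crit}
\bigl|\sqrt{\alpha_0\beta_1}-\sqrt{\alpha_1\beta_0}\bigr|\le3\bigl(\sqrt{\alpha_0\beta_0}+\sqrt{\alpha_1\beta_1}\bigr).
\end{equation}
Thus the two extensions made in \cite{HWXC} interact. With a single shift, every cycle is safe. With two shifts and symmetric $A$, the ratio may alternate by a factor of $1441$. With two shifts and arbitrary nonsymmetry, it may not alternate at all.

Two ideas in the proofs are borrowed from other subjects. Testing a recurrence against combinations of its iterates is in the spirit of the multiplier technique of Nevanlinna and Odeh \cite{NO}. The divergent examples are discrete forms of parametric and combination resonance \cite{YS}; Skeel \cite{Skeel} showed that variable step sizes can destabilize the leapfrog method in a related way.

Section 2 defines the cyclic method and collects some reductions. Section 3 proves the convergence guarantee and its version for singular problems. Sections 4 and 5 treat the two extreme cases. Section 6 constructs the examples that complete the proof of \eqref{main}, and Section 7 closes with the questions that remain.

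We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, $\He M=\frac12(M+M^*)$ for the Hermitian part, and $\one$ for the vector of ones.

\section{The cyclic MGSSP iteration method and its basic properties}

Let $\alpha_k,\beta_k>0$ have period $q$, and put $\Omega_k=\diag(\alpha_kI_m,\beta_kI_n)$.

\medskip
\noindent\textbf{The cyclic MGSSP iteration method.} Starting from any $u^{(0)}$, solve
\[
(\Omega_k+2\cA)u^{(k+1)}=(\Omega_k+\cA)u^{(k)}+\mathbf f,\qquad k=0,1,2,\dots.
\]

Each step can be carried out by Algorithm 2.1 of \cite{HWXC}, so $q$ factorizations suffice for the whole run. We assume that the steps are exact. One cycle multiplies the error by
\[
\cT=T_{q-1}\cdots T_1T_0,\qquad T_k=(\Omega_k+2\cA)^{-1}(\Omega_k+\cA).
\]
We say that the cycle \emph{converges} on a problem if $\rho(\cT)<1$ and that it \emph{diverges} if $\rho(\cT)>1$.

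For $s,t>0$, replacing $(\alpha_k,\beta_k,A,B)$ by $(s\alpha_k,t\beta_k,sA,\sqrt{st}\,B)$ applies one and the same similarity to all $T_k$. It changes neither $\kappa$ nor $\sigma(A)$. Whenever it is convenient, we may therefore assume that
\begin{equation}\label{norm}
a_k=1/\alpha_k\quad\text{and}\quad b_k=1/\beta_k\quad\text{satisfy}\quad\sum_{k=0}^{q-1}a_k=\sum_{k=0}^{q-1}b_k=1.
\end{equation}
We write $a,b\in\mathbb R^q$ for these vectors and $D_a,D_b$ for the corresponding diagonal matrices. Under \eqref{norm}, $\kappa=1$ is equivalent to $a=b$.

\begin{lemma}\label{red}
\emph{(i)} Suppose that a cycle diverges on a complex problem, that is, with complex $A$ and $B$, with $\He A$ positive definite, and with conjugate transposes in place of transposes. Then it diverges on a real problem of twice the size with the same value of $\sigma(A)$.

\emph{(ii)} If a cycle of length $q$ diverges on a problem, then for every $q'>q$ some cycle of length $q'$ with the same spread diverges on that problem.
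\end{lemma}
\begin{proof}
(i) Replace each complex block $Z$ by $\left(\begin{smallmatrix}\Re Z&-\Im Z\\ \Im Z&\Re Z\end{smallmatrix}\right)$. This respects sums, products and adjoints, and the new matrix is unitarily equivalent to $Z\oplus\bar Z$.

(ii) Append $q'-q$ copies of the pair $(s\alpha_0,s\beta_0)$. Their iteration matrices tend to $I$ as $s\to\infty$.
\end{proof}

We call vectors $u_0,\dots,u_q$ a \emph{$z$-sequence} if $u_q=zu_0$. To such a sequence we attach
\[
d_k=u_{k+1}-u_k,\qquad w_k=2u_{k+1}-u_k\qquad(0\le k<q).
\]
A number $z$ is an eigenvalue of $\cT$ if and only if some nonzero $z$-sequence satisfies
\begin{equation}\label{rec}
\Omega_kd_k+\cA w_k=0\qquad(0\le k<q).
\end{equation}

\begin{lemma}\label{seq}
Let $u_0,\dots,u_q$ be any $z$-sequence, and put $L=\sum_k\|d_k\|$.

\emph{(i)} We have $|z-1|\,\|u_0\|\le L$, $\|w_k-u_0\|\le2L$ and $\|w_k-w_j\|\le2L$.

\emph{(ii)} If $|z|\ge1$, then $\Re\sum_kw_k^*d_k\ge\frac32\sum_k\|d_k\|^2$.

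\emph{(iii)} If $z\ne1$, then $w_k=\sum_jE_{kj}d_j$, where
\[
E=E_0+\tau\one\one^T,\qquad\tau=\frac{z+1}{2(z-1)},\qquad
(E_0)_{kj}=\begin{cases}1/2,&j<k,\\3/2,&j=k,\\-1/2,&j>k.\end{cases}
\]
For given $z\neq1$, the increments $d_k$ can be prescribed arbitrarily. Moreover, $\Re\tau$ has the sign of $|z|-1$.
\end{lemma}
\begin{proof}
Parts (i) and (iii) follow from
\[
(z-1)u_0=\sum_jd_j,\qquad w_k=u_0+\sum_{j<k}d_j+2d_k,\qquad \Re\tau=\frac{|z|^2-1}{2|z-1|^2}.
\]
For (ii), sum the identity $\Re w_k^*d_k=\frac12(\|u_{k+1}\|^2-\|u_k\|^2)+\frac32\|d_k\|^2$.
\end{proof}

\section{Convergence and semi-convergence of the cyclic MGSSP iteration method}

A direct energy estimate excludes those eigenvalues with $|z|\geq1$ that are not close to $1$. For the others we shall subtract a slowly varying part of the sequence and estimate the remainder separately. The next lemma supplies the slowly varying part.

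\begin{lemma}\label{slow}
Let $c_0,\dots,c_{q-1}>0$ have sum $1$, and let $\theta=|z-1|\le1/100$. There are $\mu\in\mathbb C$ and a scalar $z$-sequence $e_0,\dots,e_q$ such that $\phi_k=2e_{k+1}-e_k$ satisfies
\[
e_{k+1}-e_k=\mu c_k\phi_k,\qquad|\phi_k-1|\le9\theta\qquad(0\le k<q).
\]
\end{lemma}
\begin{proof}
For $\theta=0$ take $\mu=0$ and $e_k=1$. Otherwise let $\ell(t)=\log(1-t)-\log(1-2t)$. For $|t|\le1/8$ the power series gives
\[
|\ell(t)-t|\le\frac{2|t|^2}{1-2|t|}\le\frac{|t|}3.
\]
Also $|\log z|<4\theta/3$. On the circle $|\mu|=2\theta$ we thus have $|\sum_k\ell(\mu c_k)-\log z-\mu|<|\mu|$. By Rouch\'e's theorem, $\sum_k\ell(\mu c_k)=\log z$ for some $|\mu|<2\theta$.

Put $e_0=1$ and $e_{k+1}=e_k(1-\mu c_k)/(1-2\mu c_k)$. Then $e_q=z$, the required recurrence holds, and $\phi_k=e_k/(1-2\mu c_k)$. Hence $|\log\phi_k|\le\frac43|\mu|+\frac83|\mu|\le8\theta$, and $|\phi_k-1|\le\exp(8\theta)-1\le9\theta$.
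\end{proof}

\begin{theorem}\label{safe}
Let $A$ be positive definite with $\sigma(A)\le\sigma$, and let $B$ have full column rank. A cycle of $q$ positive pairs converges if
\begin{equation}\label{cond}
\kappa-1\le\min\left\{\frac1{50q},\ \frac{2}{5\sqrt{q\sigma}}\right\},
\end{equation}
where the second term is omitted if $\sigma=0$.
\end{theorem}
\begin{proof}
Put $\varepsilon=(\kappa-1)/2$. Then \eqref{cond} says that
\begin{equation}\label{eps}
\varepsilon q\le1/100,\qquad\varepsilon^2q\sigma\le1/25.
\end{equation}
Assume \eqref{norm} and write $a_k=c_k(1+\eta_k)$, $b_k=c_k(1-\eta_k)$. Then $\sum c_k=1$ and $\sum c_k\eta_k=0$. The number $1$ lies between the smallest and the largest of the ratios $a_k/b_k$. Therefore $|\eta_k|\le(\kappa-1)/(\kappa+1)$, which gives $|\eta_k|\le|\eta_k|/(1-|\eta_k|)\le\varepsilon$.

Suppose that a nonzero $z$-sequence with $|z|\ge1$ satisfies \eqref{rec}. With $J=\diag(I_m,-I_n)$ we have $\Omega_k^{-1}=c_k(I+\eta_kJ)$, and so
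\begin{equation}\label{pert}
d_k+c_k\cA w_k=p_k,\qquad p_k=-c_k\eta_kJ\cA w_k=\eta_kJ(I+\eta_kJ)^{-1}d_k.
\end{equation}
In particular $\|p_k\|\le\varepsilon\|d_k\|$. For a vector $w$ with first block $x$, define the seminorm $|w|_H$ by $|w|_H^2=\Re w^*\cA w=x^*Hx$. Put
\[
\Delta^2=\sum_k\|d_k\|^2,\qquad\Gamma^2=\sum_kc_k|w_k|_H^2,\qquad L=\sum_k\|d_k\|\le\sqrt q\,\Delta.
\]
We have $\Delta>0$, since otherwise $\cA u_0=0$ and $\cA$ is nonsingular. Multiplying \eqref{pert} by $w_k^*$, summing, and using Lemma \ref{seq}(ii), we get
\begin{equation}\label{energy}
\tfrac32\Delta^2+\Gamma^2\le\Re\sum_kw_k^*p_k.
\end{equation}
This is a contradiction if $\varepsilon=0$. Let $\varepsilon>0$ and $\theta=|z-1|$. If $\theta\ge\varepsilon q$, then by Lemma \ref{seq}(i) the right side of \eqref{energy} is at most
\[
(L/\theta+2L)\varepsilon L\le(1+2\varepsilon q)\Delta^2,
\]
which is again a contradiction. From now on $\theta<\varepsilon q$.

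\emph{Step 1: isolating the skew-symmetric part.} Let $\bar w=\sum c_kw_k$ and $\hat w=\sum c_k\eta_kw_k$, with first blocks $\bar x$ and $\hat x$. Lemma \ref{seq}(i), the relation $\sum c_k\eta_k=0$, equation \eqref{pert} and the Cauchy--Schwarz inequality give
\[
\|w_k-\bar w\|\le2L,\qquad\|\hat w\|\le2\varepsilon L,\qquad\|\cA\bar w\|\le(1+\varepsilon)L,\qquad|\bar w|_H\le\Gamma.
\]
Since $\sum p_k=-J\cA\hat w$ and $J\cA-(J\cA)^*=\diag(2S,0)$,
\[
\sum_kw_k^*p_k=\sum_k(w_k-\bar w)^*p_k-(J\cA\bar w)^*\hat w-2\bar x^*S\hat x.
\]
The first two terms have total modulus at most $2\varepsilon L^2+2\varepsilon(1+\varepsilon)L^2\le5\varepsilon q\Delta^2$. Hence
\begin{equation}\label{step1}
\tfrac32\Delta^2+\Gamma^2\le5\varepsilon q\Delta^2+2\sigma\Gamma|\hat w|_H.
\end{equation}

\emph{Step 2: $|\hat w|_H$ is of second order in $\varepsilon$.} Take $\mu$, $e_k$ and $\phi_k$ from Lemma \ref{slow}, so that $|\phi_k-1|\le9\theta\le0.09$. Define
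\[
\xi=\frac{\sum_kc_k\overline{\phi_k}\,w_k}{\sum_kc_k|\phi_k|^2},\qquad u_k'=u_k-e_k\xi.
\]
This is again a $z$-sequence, and we mark the quantities attached to it by primes. We have $w_k'=w_k-\phi_k\xi$ and
\begin{equation}\label{orth}
\sum_kc_k\overline{\phi_k}\,w_k'=0,\qquad d_k'+c_k\cA w_k'=p_k-c_k\phi_k(\mu I+\cA)\xi.
\end{equation}
The first relation gives $(\sum_jc_j\overline{\phi_j})w_k'=\sum_jc_j\overline{\phi_j}(w_k'-w_j')$, whence
\[
\|w_k'\|\le\frac{1.09}{0.91}\,2L'\le3\sqrt q\,\Delta'.
\]
Multiply the second relation in \eqref{orth} by $(w_k')^*$ and sum. The terms containing $\xi$ cancel by the first relation, so
\[
\tfrac32(\Delta')^2+(\Gamma')^2\le3\varepsilon q\Delta\Delta'\le\tfrac32(\Delta')^2+\tfrac32\varepsilon^2q^2\Delta^2.
\]
Thus $\Gamma'\le2\varepsilon q\Delta$. The first relation in \eqref{orth} also gives $\Gamma^2=(\Gamma')^2+|\xi|_H^2\sum c_k|\phi_k|^2$, so $|\xi|_H\le\Gamma/0.91$. Finally,
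\[
\hat w=\sum_kc_k\eta_kw_k'+\xi\sum_kc_k\eta_k(\phi_k-1),
\]
and therefore
\[
|\hat w|_H\le\varepsilon\Gamma'+9\varepsilon\theta\,\Gamma/0.91\le\varepsilon^2q(2\Delta+10\Gamma).
\]

Inserting this bound into \eqref{step1} and using \eqref{eps}, we obtain
\[
\tfrac32\Delta^2+\Gamma^2\le0.05\Delta^2+0.16\Delta\Gamma+0.8\Gamma^2\le0.13\Delta^2+0.88\Gamma^2.
\]
This contradicts $\Delta>0$.
\end{proof}

\begin{corollary}
Let $A$ be positive definite with $\sigma(A)\le\sigma$, let $B$ be rank deficient, and let \eqref{sp} be consistent. Under \eqref{cond}, the cyclic MGSSP iterates tend to a solution from every initial vector.
\end{corollary}
\begin{proof}
We use the reduction of \cite[Section 4]{HWXC}. An orthogonal change of the variable $y$ turns $B$ into $(B_r,0)$, where $B_r$ has full column rank $r$. It turns every $T_k$ into $\tilde T_k\oplus I_{n-r}$, where $\tilde T_k$ is the iteration matrix for the blocks $A$ and $B_r$. Theorem \ref{safe}, whose proof also covers $r=0$, shows that the error tends to a vector $(0,y)$ with $By=0$.
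\end{proof}

\section{Cycles of length two for symmetric (1,1) blocks}

For symmetric $A$, the recurrence can be tested with a multiplier that need not be Hermitian.

\begin{lemma}\label{mult}
Let $A$ be symmetric positive definite, let $|z|=1$ and $z\ne1$, and let $E$ be as in Lemma \ref{seq}. Suppose that there is $M\in\mathbb C^{q\times q}$ with
\[
\He M\succ0,\qquad\He(MED_b)\succeq0,\qquad\He(M^*ED_a)\succeq0.
\]
Then $z$ is not an eigenvalue of $\cT$.
\end{lemma}
\begin{proof}
Take a $z$-sequence satisfying \eqref{rec}. Stack the first blocks of the $w_k$ into $\tilde x$ and the second blocks into $\tilde y$, and put $r=(I\otimes A)\tilde x+(I\otimes B)\tilde y$. By \eqref{rec} and Lemma \ref{seq}(iii),
\begin{equation}\label{stack}
\tilde x=-(ED_a\otimes I)r,\qquad\tilde y=(ED_b\otimes B^T)\tilde x.
\end{equation}
Evaluate $\Re\tilde x^*(M\otimes I)r$ once by substituting for $r$ and once by substituting for $\tilde x$. This gives
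\[
\tilde x^*(\He M\otimes A)\tilde x+\tilde x^*\bigl(\He(MED_b)\otimes BB^T\bigr)\tilde x+r^*\bigl(\He(M^*ED_a)\otimes I\bigr)r=0.
\]
Hence $\tilde x=0$, and then $\tilde y=0$. So $u_{k+1}=u_k/2$ for all $k$, and $|z|=1$ forces $u_0=0$.
\end{proof}

\begin{theorem}\label{two}
A cycle of two positive pairs converges on every problem \eqref{sp} with symmetric positive definite $A$ if and only if \eqref{crit} holds. If \eqref{crit} fails, the cycle diverges on a problem with $m=n=1$.
\end{theorem}
\begin{proof}
Condition \eqref{crit} is invariant under the scaling of Section 2, so assume \eqref{norm}. Write
\[
a=\tfrac12(1+\sin\varphi,\,1-\sin\varphi)^T,\qquad b=\tfrac12(1+\sin\psi,\,1-\sin\psi)^T,\qquad|\varphi|,|\psi|<\pi/2,
\]
and let $\vartheta=\arctan3$. Then
\[
\chi:=\sqrt{a_0b_0}+\sqrt{a_1b_1}=\cos\frac{\varphi-\psi}2,\qquad\sqrt{a_0b_1}-\sqrt{a_1b_0}=\sin\frac{\varphi-\psi}2.
\]
Thus \eqref{crit} is equivalent to $|\varphi-\psi|\le2\vartheta$, and also to $10\chi^2\ge1$.

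\emph{Sufficiency.} Moving $\varphi$ towards $\psi$ preserves this condition, and for $\varphi=\psi$ Theorem \ref{safe} gives $\rho(\cT)<1$. By continuity it suffices to show that the condition excludes eigenvalues $z$ with $|z|=1$.

If $z=1$, then $d_1=-d_0$ and $w_0-w_1=3d_0$. Subtracting the two equations \eqref{rec} gives $(\Omega_0+\Omega_1+3\cA)d_0=0$. So $d_0=0$ and $\cA u_0=0$, and hence $u_0=0$.

If $z\ne\pm1$, then $\tau$ is nonzero and purely imaginary. Put $e=(a_0-b_0)/2$ and
\[
M=\frac{D_a+D_b}2+e\begin{pmatrix}0&-1\\1&0\end{pmatrix}+\frac e{2\tau}\begin{pmatrix}3&1\\1&-3\end{pmatrix}.
\]
Then $\He M=\frac12(D_a+D_b)\succ0$, and multiplication gives
\[
ME=\frac12\begin{pmatrix}3a_0&-b_0\\b_1&3a_1\end{pmatrix}+\tau b\one^T+\frac{5e}{2\tau}\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
Therefore $\He(MED_b)=\frac32D_aD_b$. Interchanging $a$ and $b$ turns $M$ into $M^*$, so also $\He(M^*ED_a)=\frac32D_aD_b$. Lemma \ref{mult} applies.

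If $z=-1$, then $E=E_0=\frac{\sqrt{10}}2\left(\begin{smallmatrix}\sin\vartheta&-\cos\vartheta\\\cos\vartheta&\sin\vartheta\end{smallmatrix}\right)$. For $-1<\nu<1$ take the symmetric positive definite matrix
\[
M=I-\nu\begin{pmatrix}-\cos\vartheta&\sin\vartheta\\\sin\vartheta&\cos\vartheta\end{pmatrix}.
\]
Then
\[
\He(ME_0D_a)=\frac{\sqrt{10}}4\begin{pmatrix}(1+\sin\varphi)\sin\vartheta&\sin\varphi\cos\vartheta-\nu\\\sin\varphi\cos\vartheta-\nu&(1-\sin\varphi)\sin\vartheta\end{pmatrix}.
\]
This is positive semidefinite exactly when $\nu\in[\sin(\varphi-\vartheta),\sin(\varphi+\vartheta)]$. The same holds with $b,\psi$ in place of $a,\varphi$. The two intervals intersect, because
\[
\sin(\psi+\vartheta)-\sin(\varphi-\vartheta)=2\cos\frac{\varphi+\psi}2\,\sin\Bigl(\vartheta-\frac{\varphi-\psi}2\Bigr)\ge0,
\]
and likewise with $\varphi$ and $\psi$ interchanged. Both are subintervals of $[-1,1]$ of positive length, so they have a common point in $(-1,1)$. Lemma \ref{mult} applies again.

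\emph{Necessity.} Let $10\chi^2<1$. The matrix $Z=E_0D_aE_0D_b$ has
\[
\operatorname{tr}Z=\tfrac14(10\,a^Tb-1),\qquad\det Z=\tfrac{25}4a_0a_1b_0b_1.
\]
Hence $\operatorname{tr}Z+2\sqrt{\det Z}=\frac14(10\chi^2-1)<0$, and $Z$ has two distinct negative eigenvalues. For small real $\tau>0$, the real matrix $ED_aED_b$ still has a negative eigenvalue. Write it as $-1/B^2$ with $B>0$. For $m=n=1$ and $A=0$, the equations \eqref{stack} then have a nonzero solution. By Lemma \ref{seq}(iii), the increments $-BD_a\tilde y$ and $BD_b\tilde x$ define a solution of \eqref{rec} with $z=(2\tau+1)/(2\tau-1)<-1$. So $\rho(\cT)>1$, and this persists for small $A>0$.
\end{proof}

\begin{corollary}\label{K20}
$K(2,0)=(3+\sqrt{10})^4=721+228\sqrt{10}$.
\end{corollary}
\begin{proof}
Divide \eqref{crit} by $(\alpha_0\alpha_1\beta_0\beta_1)^{1/4}$. The left side becomes $\kappa^{1/4}-\kappa^{-1/4}$. The right side becomes at least $6$, with equality when $\alpha_0\beta_0=\alpha_1\beta_1$. This equality is compatible with every value of $\kappa$.
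\end{proof}

\begin{example}\label{ex}
Let $A=1$, $B=13$, $(\alpha_0,\beta_0)=(490,1)$ and $(\alpha_1,\beta_1)=(10,49)$. Then $\kappa=2401$ and
\[
T_0=\frac1{1168}\begin{pmatrix}829&-13\\6370&830\end{pmatrix},\qquad T_1=\frac1{1264}\begin{pmatrix}877&-637\\130&926\end{pmatrix}.
\]
Each pair converges on its own. The eigenvalues of $T_1T_0$ are the roots of $1476352z^2+2563767z+467280$. This polynomial is negative at $z=-1$, so the cycle diverges, with $\rho(\cT)\approx1.53$.
\end{example}

\section{Divergence of the cyclic MGSSP iteration method for nonsymmetric saddle point problems}

All our nonsymmetric examples come from one model with two complex coefficients $\delta$ and $\gamma$. For a scalar sequence $x_k$ we write $\tilde x_k=2x_{k+1}-x_k$.

\begin{lemma}\label{model}
Let $\Re\delta>0$, $\Re\gamma>0$ and $|z|>1$. Suppose that a nonzero $z$-sequence $(x_k,v_k,y_k)\in\mathbb C^3$ satisfies
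\begin{equation}\label{mod}
\left\{\begin{aligned}
&\alpha_k(x_{k+1}-x_k)+\delta\tilde x_k-\tilde v_k=0,\\
&\tilde x_k+\gamma\tilde v_k+\tilde y_k=0,\\
&\beta_k(y_{k+1}-y_k)-\tilde v_k=0
\end{aligned}\right.\qquad(0\le k<q).
\end{equation}
Then the cycle diverges on a real problem \eqref{sp} with $m=4$, $n=2$ and
\begin{equation}\label{sig}
\sigma(A)\le\max\left\{\frac{|\delta|}{\Re\delta},\frac{|\gamma|}{\Re\gamma}\right\}+\frac1{\sqrt{\Re\delta\,\Re\gamma}}.
\end{equation}
\end{lemma}
\begin{proof}
For $s>0$ consider the complex problem with
\[
A=\begin{pmatrix}\delta&-s\\s&s^2\gamma\end{pmatrix},\qquad B=\begin{pmatrix}0\\s\end{pmatrix}.
\]
Here $H=\diag(\Re\delta,s^2\Re\gamma)$ is positive definite. Splitting $H^{-1/2}SH^{-1/2}$ into its diagonal and off-diagonal parts gives \eqref{sig} for every $s$. With $\Lambda=\diag(1,s,1)$,
\[
\Lambda T_k\Lambda^{-1}=(\Omega_{k,s}+2\cA_0)^{-1}(\Omega_{k,s}+\cA_0),\qquad
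\cA_0=\begin{pmatrix}\delta&-1&0\\1&\gamma&1\\0&-1&0\end{pmatrix},
\]
where $\Omega_{k,s}=\diag(\alpha_k,\alpha_k/s^2,\beta_k)$. The matrix $\Omega_{k,\infty}+2\cA_0$ has a positive definite Hermitian part, so these iteration matrices have limits as $s\to\infty$. The limiting recurrence is \eqref{mod}, and hence the product of the limits has the eigenvalue $z$. Thus $\rho(\cT)>1$ for large $s$. Now apply Lemma \ref{red}(i).
\end{proof}

\begin{theorem}\label{rigid}
A cycle of positive pairs converges on every problem \eqref{sp} with positive definite $A$ if and only if $\alpha_k/\beta_k$ does not depend on $k$. Every other cycle diverges on a real problem with $m=4$ and $n=2$.
\end{theorem}
\begin{proof}
The case $\kappa=1$ is contained in Theorem \ref{safe}. Let $\kappa>1$ and assume \eqref{norm}, so that $a\ne b$. We look for a solution of \eqref{mod} with $z$ close to $1$, that is, with $|\tau|$ large.

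Put $X_k=x_{k+1}-x_k$, $V_k=\tilde v_k$ and $W=X+D_bV$. For $|z|>1$, every $V\in\mathbb C^q$ comes from a $z$-sequence $v_k$, because $v_{k+1}=(v_k+V_k)/2$ and $z\ne2^{-q}$. By Lemma \ref{seq}(iii) it therefore suffices to solve
\[
D_a^{-1}X+\delta EX-V=0,\qquad EW+\gamma V=0,\qquad X\ne0.
\]
With $\delta=P/\tau$, these relations follow from the system
\begin{equation}\label{sys}
\begin{aligned}
D_a^{-1}X+P(\one+\tau^{-1}E_0X)-V&=0,&\qquad\one^TX&=1,\\
\gamma^{-1}E_0W+V+\nu\one&=0,&\one^TW&=\tau^{-1}\gamma\nu,
\end{aligned}
\end{equation}
which has $2q+2$ equations in the $2q+2$ unknowns $X,V,P,\nu$.

For $\tau^{-1}=0$ the system is linear. If we also set $\gamma^{-1}=0$, it has the unique solution $X=a$, $V=-\one$, $P=-2$, $\nu=1$. So for $\tau^{-1}=0$ and $\gamma=R(1+i)$ with large $R>0$, the system is nonsingular, and $W\to a-b$ as $R\to\infty$. For this solution, \eqref{sys} gives
\[
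-\gamma^{-1}W^*E_0W=W^*V=X^*D_a^{-1}X+P+V^*D_bV.
\]
Take imaginary parts. Since $a-b$ is real and $\He E_0=\frac32I$, we find
\[
R\,\Im P\to\tfrac34\|a-b\|^2>0\qquad(R\to\infty).
\]
Fix $R$ so large that the system is nonsingular and its solution $P=P_0$ has $0<\arg P_0<\pi$.

By the implicit function theorem, \eqref{sys} is solvable for all large $|\tau|$, with $P\to P_0$ as $|\tau|\to\infty$. Take $\arg\tau=\frac12\arg P_0$ and $|\tau|$ large. Then $\Re\tau>0$, so $|z|>1$, and $\Re\delta=\Re(P/\tau)>0$. Lemma \ref{model} completes the proof.
\end{proof}

\begin{remark}
Table 1 of \cite{HWXC} reports the tuned pairs $(0.2,0.1)$ and $(0.5,0.1)$. By Theorem \ref{two}, alternating them converges on every problem with symmetric $A$. By Theorem \ref{rigid}, it diverges on some nonsymmetric problem of order six.
\end{remark}

\section{Sharpness of the convergence condition}

We now show that both terms in \eqref{cond} have the right order. The first is attained by a single oscillating mode.

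\begin{lemma}\label{sym}
For every $q\ge2$ there is a cycle of length $q$ with $\ln\kappa\le150/q$ that diverges on a real problem with $m=n=1$.
\end{lemma}
\begin{proof}
For $q\le9$ use Example \ref{ex} and Lemma \ref{red}(ii). Let $q\ge10$ and $j=\lfloor q/2\rfloor$, so that $j\ge5$ and $j\ge5q/11$. It suffices to construct a divergent cycle of length $2j$, and by continuity we may take $A=0$.

Put $N=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For the pair $(s,1/s)$, the iteration matrix is $\Omega^{-1/2}R\,\Omega^{1/2}$, where
\[
R=(I+2BN)^{-1}(I+BN)=r(\cos\varphi\,I-\sin\varphi\,N),\qquad r^2=\frac{1+B^2}{1+4B^2},\qquad\tan\varphi=\frac B{1+2B^2}.
\]
Since $\tan(\pi/10)<1/\sqrt8$, there is $B\in(0,1/\sqrt2)$ with $\varphi=\pi/(2j)$. It satisfies $B\le2\tan\varphi\le3.25/j$, and $R^j=-r^jN$.

Use $j$ steps with $s=\sqrt\kappa$, followed by $j$ steps with $s=1$. The spread is $\kappa$, and $\cT=-r^{2j}\diag(\kappa^{1/2},\kappa^{-1/2})$. Hence
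\[
\ln\rho(\cT)\ge\tfrac12\ln\kappa-3jB^2\ge\tfrac12\ln\kappa-70/q,
\]
which is positive for $\ln\kappa=150/q$.
\end{proof}

The second term needs two modes. A slow mode turns through an angle of order $1/\sigma$ per step, and a weakly damped fast mode turns the other way through about $2\pi/q$. The variation of $\alpha_k$ couples them.

\begin{lemma}\label{res}
There is an absolute constant $q_0\geq4$ with the following property. Suppose that $\sigma\ge q_0q$, and that either $q=2$ or $q\ge q_0$. Then some cycle of length $q$ with $\ln\kappa\le100/\sqrt{q\sigma}$ diverges on a real problem with $m=4$, $n=2$ and $\sigma(A)\le\sigma$.
\end{lemma}
\begin{proof}
Put $t=\sigma/4$ and $\zeta=1-i/t$, so that $z=\zeta^q$ has modulus greater than $1$. We use the cycle
\[
\alpha_k=1+2\varepsilon\cos(2\pi k/q),\qquad\beta_k=1,
\]
with a small $\varepsilon>0$ chosen below. For $j$ modulo $q$ let
\[
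\lambda_j=\zeta\exp(2\pi ij/q),\qquad h_j=\frac{2\lambda_j-1}{\lambda_j-1}=2+\frac1{\lambda_j-1}.
\]
In particular $h_0=2+it$. We look for a solution of \eqref{mod} of the form
\[
x_k=\sum_j\frac{X_j\lambda_j^k}{\lambda_j-1},\qquad v_k=\sum_j\frac{V_j\lambda_j^k}{2\lambda_j-1},\qquad y_k=\sum_j\frac{V_j\lambda_j^k}{\lambda_j-1},\qquad V_j=-\frac{h_jX_j}{h_j+\gamma}.
\]
This is a $z$-sequence, it is nonzero if $X\ne0$, and it satisfies the last two equations of \eqref{mod}. The first equation holds if
\begin{equation}\label{hill}
F_jX_j+\varepsilon(X_{j-1}+X_{j+1})=0\quad\text{for all }j,\qquad F_j=1+\delta h_j+\frac{h_j}{h_j+\gamma}.
\end{equation}

Write $\delta=P/h_0$. In each of two limiting regimes, we shall make \eqref{hill} singular with
\begin{equation}\label{goal}
P\to-2,\qquad t\,\Im P\to5,\qquad\Re\gamma\ge1-o(1),\qquad|\gamma|=o(t).
\end{equation}
These relations imply
\[
|\delta|=\frac{2+o(1)}t,\qquad\Re\delta=\frac{2\Re P+t\,\Im P}{4+t^2}=\frac{1+o(1)}{t^2}.
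\]
Lemma \ref{model} then gives a problem on which the cycle diverges, with $\sigma(A)\le(3+o(1))t\le\sigma$. Moreover, $\ln\kappa\le(4+o(1))\varepsilon$ as $\varepsilon\to0$.

\emph{Case 1: $q=2$ and $t\to\infty$.} Take $\gamma=3+6i$ and $\varepsilon=4/\sqrt t$. The system \eqref{hill} is singular if $F_0F_1=4\varepsilon^2$, that is, if
\begin{equation}\label{fix2}
P=\frac{64}{tF_1}-1-\frac1{1+\gamma/h_0}.
\end{equation}
Here $h_1\to3/2$, so $1/F_1\to(7+i)/8$ uniformly on the disc $|P+2|\le1$. The right side of \eqref{fix2} is continuous on this disc and tends uniformly to $-2$. By Brouwer's theorem, \eqref{fix2} has a solution for large $t$, and $P\to-2$. Since $t\,\Im(\gamma/h_0)\to-3$, we get $t\,\Im P\to8-3=5$. Thus \eqref{goal} holds, and $\ln\kappa\le(32+o(1))/\sqrt\sigma\le100/\sqrt{2\sigma}$.

\emph{Case 2: $q\to\infty$ and $t/q\to\infty$.} No other relation between $q$ and $t$ is assumed. Take
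\[
\varepsilon^2=\frac{48\pi}{qt},\qquad r=-\frac{8\pi i}q.
\]
For $1\le j<q$ we have $|\exp(2\pi ij/q)-1|\ge4/q$, while $|\zeta-1|=1/t$. Therefore, uniformly in these $j$,
\begin{equation}\label{hj}
h_j=-\frac i2\cot\frac{\pi j}q+o(q),\qquad\Re h_1=\frac32+\frac{|\zeta|^2-1}{2|\lambda_1-1|^2}=\frac32+o(1).
\end{equation}
In particular $\Im h_1=-(1+o(1))q/(2\pi)$, and the number $\omega=h_1/h_0$ satisfies
\begin{equation}\label{om}
|\omega|=O(q/t)=o(1),\qquad\Im\omega=\frac{2\Im h_1-t\Re h_1}{4+t^2}=O(1/t).
\end{equation}

Write $\gamma=Gh_1$, and let $(P,G)$ range over the bidisc $\mathcal D$ given by $|P+2|\le1/20$ and $|G+2|\le1/20$. For $2\le j<q$, \eqref{hj} shows that $s_j=h_j/h_1$ lies within $o(1)$ of the interval $[-1,\frac12]$. Hence, eventually, $|s_j+G|\ge1$ and
\[
|F_j|=\left|\frac{2s_j+G}{s_j+G}+P\omega s_j\right|\ge\frac12\qquad\text{on }\mathcal D.
\]
So the principal submatrix of \eqref{hill} with indices $2,\dots,q-1$ has a symmetric inverse $R$, which is continuous on $\mathcal D$ and satisfies $\|R\|\le(\frac12-2\varepsilon)^{-1}=O(1)$. The Schur complement on the indices $0,1$ is
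\[
\begin{pmatrix}F_0-\varepsilon^2R_{q-1,q-1}&\varepsilon-\varepsilon^2R_{2,q-1}\\\varepsilon-\varepsilon^2R_{2,q-1}&F_1-\varepsilon^2R_{2,2}\end{pmatrix}.
\]
It is singular if $F_1=r$ and $F_0=\Psi$, where
\[
\Psi=\Psi(P,G)=\varepsilon^2R_{q-1,q-1}+\frac{\varepsilon^2(1-\varepsilon R_{2,q-1})^2}{r-\varepsilon^2R_{2,2}}=\frac{6i+o(1)}t
\]
uniformly on $\mathcal D$. The two conditions can be written as
\begin{equation}\label{fix}
P=\Psi-1-\frac1{1+G\omega},\qquad G=-1-\frac1{1-r+P\omega}.
\end{equation}
Both right sides are continuous on $\mathcal D$ and tend uniformly to $-2$. Brouwer's theorem gives a solution of \eqref{fix}, and $(P,G)\to(-2,-2)$.

It remains to verify \eqref{goal}. Taking imaginary parts in \eqref{fix}, we have
\begin{equation}\label{im}
\Im P=\Im\Psi+\frac{\Im(G\omega)}{|1+G\omega|^2},\qquad\Im G=\frac{8\pi/q+\Im(P\omega)}{|1-r+P\omega|^2}.
\end{equation}
By \eqref{om}, this gives
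\[
|\Im P|=O\Bigl(\frac1t+\frac qt|\Im G|\Bigr),\qquad|\Im G|=O\Bigl(\frac1q+\frac qt|\Im P|\Bigr).
\]
Substituting the second estimate into the first yields $\Im P=O(1/t)$. Then $\Im(P\omega)=O(1/t)=o(1/q)$, so $\Im G=(8\pi+o(1))/q$. Consequently $|\gamma|=O(q)=o(t)$ and
\[
\Re\gamma=\Re G\,\Re h_1-\Im G\,\Im h_1\to-3+4=1.
\]
Finally, $G\omega=\gamma/h_0$, so
\[
t\,\Im(G\omega)=\frac{t(2\Im\gamma-t\Re\gamma)}{4+t^2}\to-1,
\]
and \eqref{im} gives $t\,\Im P\to6-1=5$. Thus \eqref{goal} holds. Since $4\sqrt{192\pi}<99$, we also have $\ln\kappa\le100/\sqrt{q\sigma}$ eventually.

The conclusion holds eventually along every sequence of pairs $(q,t)$ in either regime. This proves the existence of $q_0$.
\end{proof}

\begin{theorem}\label{law}
There is an absolute constant $C$ such that, for all integers $q\ge2$ and all $\sigma\ge0$,
\[
\frac1{51\sqrt{q(q+\sigma)}}\le\ln K(q,\sigma)\le\frac C{\sqrt{q(q+\sigma)}}.
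\]
The upper bound already follows from real problems of order at most six.
\end{theorem}
\begin{proof}
Let $\eta=1/(50\sqrt{q(q+\sigma)})$, so that $\eta\le1/100$. Every $\kappa\le1+\eta$ satisfies \eqref{cond}, and $\ln(1+\eta)\ge\eta/1.01$. Theorem \ref{safe} gives the lower bound.

For the upper bound take $C=150\sqrt{1+q_0}$. If $\sigma\le q_0q$, then Lemma \ref{sym}, in which $\sigma(A)=0$, gives
\[
\ln K(q,\sigma)\le\frac{150}q\le\frac C{\sqrt{q(q+\sigma)}}.
\]
Let $\sigma>q_0q$. If $q\ge q_0$, apply Lemma \ref{res}. If $q<q_0$, apply it with length two and lengthen the cycle by Lemma \ref{red}(ii). In both cases
\[
\ln K(q,\sigma)\le\frac{100\sqrt{q_0}}{\sqrt{q\sigma}}\le\frac{100\sqrt{2q_0}}{\sqrt{q(q+\sigma)}}\le\frac C{\sqrt{q(q+\sigma)}}.\qedhere
\]
\end{proof}

\begin{remark}
The GSS method has no such tolerance, even for symmetric $A$ and $q=2$. Its iteration matrix is $(\Omega+\cA)^{-1}(\Omega-\cA)$. For $A=0$, $B=1$ and the pairs $(\kappa^{1/2},\kappa^{-1/2})$ and $(1,1)$, the computation in Lemma \ref{sym} gives $R=-N$ and $\cT=-\diag(\kappa^{1/2},\kappa^{-1/2})$. So for every $\kappa>1$ this cycle diverges for small $A>0$. The inequality $K(q,\sigma)>1$ is thus an advantage of the modified splitting over the GSS splitting.
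\end{remark}

\section{Conclusions}

The unconditional convergence theorem for the MGSSP iteration method extends to a cycle of positive parameters exactly when the ratio $\alpha_k/\beta_k$ is constant. On problems with $\rho(H^{-1}S)\le\sigma$, the logarithm of this ratio may vary within a cycle of length $q$ by an amount of order $1/\sqrt{q(q+\sigma)}$, and this order cannot be improved in either $q$ or $\sigma$. For symmetric (1,1) blocks and two pairs, the admissible cycles are exactly those satisfying \eqref{crit}.

These are worst-case statements about the iteration with exact inner solves. They do not predict divergence on a particular discretization, and they do not concern Krylov subspace methods with varying preconditioners. We have not tried to optimize the constants in Theorem \ref{law}. The exact value of $K(q,\sigma)$ remains open except for $K(2,0)$, and a natural next question is whether problems with $m=n=1$ determine $K(q,0)$ for every $q$.

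\end{document}
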